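# The Determinant Law: Exact Limits of External and Operator Conditioning in State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained State Space Model (SSM) can be conditioned outside its recurrence, through its inputs, normalization layers, read-in and read-out, or inside it, through its transition matrices. We determine exactly what separates the two approaches. The deciding quantity is the *dissipation* $\Lambda=-\log|\det\bar A|$, summed over layers. We first show that the state of a deep, bidirectional, selective SSM absorbs at most $\Lambda$ nats per token in each direction, even in exact arithmetic. We then prove a matching coding theorem. Take any frozen time-invariant backbone and any square-summable target Markov sequence, driven by Gaussian white noise. The optimal mean squared error over all external adapters is the value of a convex program over Schur functions, and the backbone enters this program only through $\Lambda$. Depth, width and individual poles play no further role. In particular, external conditioning can imitate a minimal modulated recurrence if and only if the modulation does not decrease $|\det\bar A|$. The same principle gives sharp, timestep-dependent thresholds for diffusion. Masked diffusion of a class of hidden Markov sources requires the entropy rate of the masked sequence. Gaussian diffusion of an autoregressive source requires the dissipation of the source plus twice the mutual information rate of the noising channel.

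## 1 Introduction

SSMs such as Mamba [2] and its bidirectional extension Hydra [3] alternate linear recurrences with token-wise nonlinear maps. There are two ways to make such a model depend on a context, for example a diffusion timestep. **External conditioning** changes the token-wise maps. It includes input injection, adaptive layer normalization (AdaLN) [4], and modulation of $B$, $C$ and $D$. **Operator conditioning** also changes the transition matrix $\bar A=\exp(A\Delta)$. Omer, Wong and Zhao [1] advocate the second approach with their MaRK adapters, and their ablations show a loss when $A$ is frozen. They leave the comparison with external conditioning open.

The comparison is not settled by observing that frozen poles do not move. A deep nonlinear adapter can cascade modes, rescale them by position, or pack several numbers into one state. Existing lower bounds do not cover all of these possibilities. **State-counting bounds** [5, 6, 7] assume finite precision and do not distinguish a frozen recurrence from a modulated one. **Linear approximation bounds**, such as the error $1-n/(K+1)$ for an $n$-mode filter at lag $K$ [8], concern one time-invariant linear layer. **Memory-decay bounds** [9] allow nonlinear maps but restrict their derivatives.

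We solve the problem for arbitrary measurable adapters. A recurrence that is affine in its state can make room for new information only by contracting volume. External conditioning can spend this contraction in any way it likes, but it cannot increase it.

**Contributions.**

(i) **Information Bound:** Dissipation limits the information stored per token in every deep, bidirectional, selective SSM (Theorem 2.1).

(ii) **Determinant Law:** We compute the exact optimal error for every frozen backbone and every target Markov sequence (Theorem 4.1). On backbones with many slow modes, linear modulation of $B$ and $C$ already approaches it (Proposition 4.2).

(iii) **Necessity of Operator Conditioning:** We characterize the recurrences that external conditioning can imitate, with an explicit error floor for all others (Corollary 4.3).

(iv) **Diffusion Thresholds:** We find the dissipation needed for Bayes-optimal denoising at each timestep (Theorems 4.4 and 4.5).

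## 2 Information-Theoretic Foundation

Let $u=(u_s)_{s\in\mathbb Z}$ be a stationary sequence of tokens or real vectors. Let $\omega$ be an independent stationary process that serves as a positional code. Our constructions use a *clock*, which is the position modulo a fixed period with a uniformly random phase. As in [1], the context is constant along the sequence. Every map below may depend on it, so we omit it from the notation.

A *network* has $L$ layers, each running forward or backward:

$$x^\ell_s=\bar A^\ell_s\,x^\ell_{s-1}+v^\ell_s\quad\text{(forward)},\qquad x^\ell_s=\bar A^\ell_s\,x^\ell_{s+1}+v^\ell_s\quad\text{(backward)}.\tag{1}$$

The state on the right-hand side is the *incoming state* at position $s$. The matrix $\bar A^\ell_s$ and the *write* $v^\ell_s$ are fixed Borel functions of $\omega_s$, $u_s$ and the incoming states at $s$ of the layers below $\ell$. The output $\hat y_s$ is a fixed Borel function of $\omega_s$, $u_s$ and all incoming states at $s$. Gates, residual streams, normalization and MLPs are therefore all allowed. Appendix B.8 treats short convolutions.

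We make three standing assumptions:

- $\|\bar A^\ell_s\|\le1$ in some fixed coordinates. The stability certificate of [1] implies this.
- Each state is the almost sure limit obtained by starting (1) from zero infinitely far away.
- $\mathbb E\log(1+|x^\ell_0|)<\infty$.

Write $x^+_s$ for the collection of forward states. The **forward dissipation** is

$$\Lambda_+=\sum_{\ell\ \text{forward}}\mathbb E\big[-\log|\det\bar A^\ell_0|\big],\tag{2}$$

and $\Lambda_-$ is defined in the same way from the backward layers. For a diagonal zero-order-hold recurrence, $\Lambda_+=\sum_i|A_i|\,\mathbb E\Delta_i$, summed over the forward state coordinates. Logarithms are natural.

### 2.1 Dissipation Bounds the Information per Token

**Theorem 2.1 (Information bound).**

*(i) Every network satisfies*

$$I(u_0;x^+_0\mid u_{>0},\omega)\le\Lambda_+ .\tag{3}$$

*(ii) Run (1) on positions $1,\dots,N$, with any input law and with position-dependent maps, dropping the standing assumptions. Start the backward states at zero and the $n$ forward coordinates from $\mathcal N(0,\delta^2I)$, independently of $(u,\omega)$. Suppose the forward log-determinants are integrable and every forward coordinate has second moment at most $R^2$ at every position. Then*

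$$\frac1N\sum_{s=1}^N I(u_s;x^+_s\mid u_{>s},\omega)\le\bar\Lambda_++\frac nN\log\frac R\delta ,$$

*where $\bar\Lambda_+$ is the average of (2) over positions. Both statements also hold with time reversed.*

*Proof sketch.* Condition on the future inputs and on the lower layers. The update of the next layer is then a known affine map, which lowers differential entropy by $-\log|\det\bar A|$. Hiding the current token raises the entropy by at least the information that the state holds about it. In a stationary regime the two changes balance. See Appendix B.1. ∎

**Remark (State Size vs. Dissipation).** In (ii), state size and precision appear only in a boundary term. A model without decay, such as ungated linear attention, stores on average $O(n\log(R/\delta)/N)$ nats about the latest token.

## 3 Method

### 3.1 Frozen Backbones and External Adapters

A **frozen backbone** specifies the direction of each layer and a constant invertible matrix $\bar A^\ell$ of spectral radius less than one. An **external adapter** is any choice of positional code, write maps and output map that completes it to a network. Bounded writes always satisfy the standing assumptions.

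### 3.2 Approximation Objective

Following [1], we describe the target by its Markov parameters. Let the $u_s$ be independent $\mathcal N(0,I_p)$ vectors, and put

$$y_s=Du_s+\sum_{k\ge0}H^+_ku_{s-1-k}+\sum_{k\ge0}H^-_ku_{s+1+k},\qquad \mathcal L=\mathbb E|\hat y_0-y_0|^2,\tag{4}$$

where $\sum_k\|H_k^\pm\|_F^2<\infty$. We regard a Markov sequence as a block row $H=[H_0\ H_1\ \cdots]$.

For a sequence $b=(b_k)_{k\ge0}$ of real $p\times p$ matrices, let $T_b$ be the lower-triangular block Toeplitz matrix with blocks $b_{i-j}$. The **Schur class** $\mathcal S$ consists of the $b$ with $\|T_b\|\le1$. Equivalently, $b(z)=\sum_k b_kz^k$ has norm at most one on the unit disc. Define

$$\mathcal E_H(\Lambda)=\inf\Big\{\|HT_b\|_F^2\ :\ b\in\mathcal S,\ |\det b_0|\ge e^{-\Lambda}\Big\}.\tag{5}$$

Explicitly, $\|HT_b\|_F^2=\sum_{j\ge0}\|\sum_{k\ge0}H_{j+k}b_k\|_F^2$. Multiplying $b$ on the right by an orthogonal matrix leaves the problem unchanged, so we may take $b_0\succeq0$. With this normalization, (5) is a convex program.

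### 3.3 Adapter Constructions

Both of our constructions divide the sequence into blocks of $N$ positions. They undo the frozen decay within a block and apply all of it at the end, where it clears the state.

**Modular Adapter:** The states accumulate integers. Together they implement one counter modulo $M\approx e^{\Lambda N}$ that is reset after each block. This counter can carry any linear recurrence of dissipation less than $\Lambda$, of any dimension.

**Linear Adapter:** Each target coordinate is assigned a group of frozen modes. The modes take turns serving it, and the idle ones decay.

## 4 Results and Analysis

### 4.1 The Determinant Law

**Theorem 4.1 (Determinant law).** *Consider the task (4).*

*(i) Every network, selective or not, satisfies $\mathcal L\ge\mathcal E_{H^+}(\Lambda_+)+\mathcal E_{H^-}(\Lambda_-)$.*

*(ii) For every frozen backbone,*

$$\inf_{\text{external adapters}}\mathcal L=\mathcal E_{H^+}(\Lambda_+)+\mathcal E_{H^-}(\Lambda_-).\tag{6}$$

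*Proof sketch.* Estimate all past inputs from the forward state and the future inputs. The correlations of these errors with the latest error form a Schur function $b$, and Theorem 2.1 gives $\det b_0\ge e^{-\Lambda_+}$. Past and future remain independent given the states at a position, so the forward and backward errors add. Conversely, each feasible $b$ yields a finite linear recurrence with determinant $\pm\det b_0$ and nearly the same error. The modular adapter runs this recurrence on the given backbone. See Appendices B.2 and B.3. ∎

The modular adapter uses rounding. When there are many slow modes, no nonlinearity is needed.

**Proposition 4.2 (Linear adapters).** *Fix a target (4) with $H^-=0$, and fix $\Lambda,\varepsilon\in(0,\infty)$. There are $\eta>0$ and $\Gamma<\infty$ with the following property. Let $\bar A=\operatorname{diag}(e^{-\lambda_a})$, where $0<\lambda_a\le\eta$ and $\sum_a\lambda_a\ge\Lambda$. Then there are clock-dependent matrices $B_s,C_s$, with entries bounded by $\Gamma$, such that*

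$$x_s=\bar Ax_{s-1}+B_su_s,\qquad\hat y_s=C_sx_{s-1}+Du_s$$

*has $\mathcal L\le\mathcal E_{H^+}(\Lambda)+\varepsilon$.*

The proof is in Appendix B.4.

### 4.2 When Operator Conditioning Is Necessary

**Corollary 4.3 (Imitation criterion).** *Let $H_k=CF^kG$ be a minimal realization with spectral radius less than one, and let $\nu>0$ be its smallest Hankel singular value. Then $\mathcal E_H(\Lambda)=0$ if and only if $|\det F|\ge e^{-\Lambda}$. Moreover,*

$$\mathcal E_H(\Lambda)\ge\frac{\nu^2}{p}\big(e^{-\Lambda}-|\det F|\big)_+^2.\tag{7}$$

Appendix B.5 proves the corollary and the following closed forms.

| Target | $\mathcal E_H(\Lambda)$ |
|---|---|
| Copy of $p$ channels at any positive lag | $p\,e^{-2\Lambda/p}$ |
| One pole, $H_k=\sqrt{1-a^2}\,a^k$ with $0\le a<1$ | $\big((e^{-\Lambda}-a)_+/(1-ae^{-\Lambda})\big)^2$ |

**Analysis of Operator Modulation.** Suppose a context changes a linear layer from $\bar A$ to $\bar A'$, and the new realization is minimal. External conditioning of the original layer can imitate it to arbitrary accuracy exactly when $|\det\bar A'|\ge|\det\bar A|$. Longer memory can therefore be produced externally, and so can any rearrangement of poles with the same product. Faster total forgetting cannot.

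MaRK shifts $A_{\log}$ by less than $\beta_A$, which multiplies each decay rate by less than $e^{\beta_A}$. On a time-invariant diagonal backbone, allowing these shifts changes the optimum (6) to exactly

$$\mathcal E_{H^+}(e^{\beta_A}\Lambda_+)+\mathcal E_{H^-}(e^{\beta_A}\Lambda_-).$$

This uses the left continuity of $\mathcal E_H$ shown in Appendix B.3. By Theorem 4.1(i), token-dependent shifts do no better. For one mode shifted by $\beta_A$, the relative error of the best external imitation tends to $\tanh^2(\beta_A/2)$ as the mode becomes slow. This is about 6% at the bound $\beta_A=0.5$ used in [1].

### 4.3 Diffusion Thresholds

Let $X$ be a stationary token sequence over a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$. Form $u$ by masking each token independently with probability $t\in(0,1)$, and let $\kappa(t)$ be the entropy rate of $u$. The Bayes denoiser $y_s$ is the law of $X_s$ given $u$. The *excess loss* of a network is $\mathbb E[\mathbf 1\{u_0\text{ masked}\}\,\mathrm{KL}(y_0\|\hat y_0)]$.

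We call $X$ a *noisy Markov source* if it arises as follows. A stationary Markov chain on $\mathcal V$ has an invertible transition matrix, and its forward and reversed transition probabilities are all at least $\gamma>0$. Each symbol of the chain is independently replaced by a uniform one with probability $\epsilon\in(0,\gamma^2)$.

**Theorem 4.4 (Masked diffusion).**

*(i) If $X$ is ergodic and a frozen backbone has $\min(\Lambda_+,\Lambda_-)>\kappa(t)$, then external adapters make the excess loss arbitrarily small.*

*(ii) If $X$ is a noisy Markov source and $\Lambda<\kappa(t)$, then the excess loss is bounded away from zero over all networks with $\min(\Lambda_+,\Lambda_-)\le\Lambda$.*

*Proof sketch.* Above the entropy rate, the modular adapter can store a hash that identifies the current block. Conversely, the Bayes prediction at the next masked position, together with the future inputs, reveals the current input. See Appendix B.6. ∎

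**Remark (Timestep Dependence).** The Bayes denoiser for masked diffusion does not depend on $t$ as a function of its input [10]. The dissipation needed to compute it does. For example, $\kappa(1/2)\ge\log2$, while $\kappa(t)\to0$ as $t\to1$.

For Gaussian diffusion, let $X$ be the stationary solution of $X_s+a_1X_{s-1}+\dots+a_nX_{s-n}=e_s$. Here $e$ is Gaussian white noise of variance $q>0$, $n\ge1$, $a_n\ne0$, and $a(z)=1+\sum_k a_kz^k$ has no zeros in the closed unit disc. Form $u$ by adding independent Gaussian white noise of variance $\sigma^2>0$. Let $\mathcal I(\sigma)$ be the mutual information rate between $X$ and $u$. The excess loss is now $\mathbb E|\hat y_0-\mathbb E[X_0\mid u]|^2$.

**Theorem 4.5 (Gaussian diffusion).** *External adapters on a frozen backbone make the excess loss arbitrarily small if and only if*

$$\min(\Lambda_+,\Lambda_-)\ge-\log|a_n|+2\,\mathcal I(\sigma).\tag{8}$$

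*Proof sketch.* The right side is the dissipation of each half of the Wiener filter. Whitening $u$ from the future reduces necessity to (7). See Appendix B.7. ∎

**Analysis of the Low-Noise Regime.** Since $\mathcal I(\sigma)\to\infty$ as $\sigma\to0$, every frozen backbone, however large, has a positive error floor below some noise level. With a $\sigma$-dependent transition matrix, $n$ states per direction are exact at all noise levels.

## 5 Conclusion

The total dissipation of an SSM is its information capacity per token. For Gaussian approximation of Markov sequences, it determines exactly what external conditioning can achieve on a frozen backbone. Operator conditioning improves on this optimum only by raising the dissipation. In diffusion, the required dissipation is an information rate that changes with the timestep, which gives a precise reason to let the timestep control the recurrence.

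## References

[1] S. I. Omer, G. Y. Wong, X. Zhao. MaRK: Markov-adapted recurrent kernels for dynamic operator conditioning in state space models. arXiv:2610.09092, 2026.

[2] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. COLM, 2024.

[3] S. Hwang et al. Hydra: Bidirectional state space models through generalized matrix mixers. NeurIPS, 2024.

[4] W. Peebles, S. Xie. Scalable diffusion models with transformers. ICCV, 2023.

[5] S. Jelassi, D. Brandfonbrener, S. Kakade, E. Malach. Repeat after me: Transformers are better than state space models at copying. ICML, 2024.

[6] N. Zubić, Q. Li, Y. Wang, D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

[7] J. Wang, L. Brunswic, B. Sengupta. What exact recall costs, and what it misses. arXiv:2612.13325, 2026.

[8] A. François, A. Orvieto, F. Bach. An uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.

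[9] Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

[10] J. Ou et al. Your absorbing discrete diffusion secretly models the conditional distributions of clean data. arXiv:2406.03736, 2024.

[11] D.-J. Feng, H. Hu. Dimension theory of iterated function systems. Comm. Pure Appl. Math., 2009.

[12] D.-J. Feng. Dimension of invariant measures for affine iterated function systems. Duke Math. J., 2023.

[13] R. Landauer. Irreversibility and heat generation in the computing process. IBM J. Res. Dev., 1961.

[14] E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[15] T. Kailath, A. H. Sayed. Displacement structure: Theory and applications. SIAM Review, 1995.

[16] H. Siegelmann, E. Sontag. On the computational power of neural nets. J. Comput. Syst. Sci., 1995.

[17] D. Rochau. Diagonal equivalence in state space models: Characterization, retrieval rank, and selective extensions. arXiv:2611.03101, 2026.

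[18] S. K. Mitter, N. J. Newton. Information and entropy flow in the Kalman–Bucy filter. J. Stat. Phys., 2005.

[19] T. Cover, J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[20] R. Tijdeman. The chairman assignment problem. Discrete Math., 1980.

## A Discussions

### A.1 Notation Summary

| Symbol | Meaning |
|---|---|
| $s$; $t$, $\sigma$ | position; masking rate and noise level |
| $u$, $\omega$ | input and positional code |
| $\Lambda_\pm$ | forward and backward dissipation |
| $H^\pm$, $\mathcal E_H$ | target Markov sequences and optimal error |
| $\mathcal S$, $T_b$ | Schur class and Toeplitz matrix |
| $h$, $I(\cdot\,;\cdot)$ | differential entropy and mutual information |

### A.2 Scope of Contribution

Several ingredients have earlier sources. For one layer over a finite alphabet, (3) is an entropy–Lyapunov inequality of the kind that follows from the Ledrappier–Young formulas for iterated function systems [11, 12]. The view of contraction as erasure goes back to Landauer [13]. The independence argument in B.2 is the rectangle property of communication protocols [14]. Lemma B.3 is a version of Carathéodory–Schur interpolation, proved through a displacement identity [15]. Storing data in the digits of a real state is classical [16], and exchanging decay for rescaled read and write maps appears in [17]. Relations between optimal filters and information flow are studied in [18]. Random hashing of typical sequences is standard [19].

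To our knowledge, the new results are the information bound for deep bidirectional selective networks, the exact formula (6), the imitation criterion and the diffusion thresholds. The main new steps are extracting a Schur function from an arbitrary nonlinear network (Lemma B.2) and attaining the resulting bound on every frozen backbone (Lemmas B.4 and B.5).

### A.3 Limitations and Future Directions

The upper bounds give the adapter a clock and full control of the token-wise maps. Their gains grow exponentially with the block length. They establish what can be represented, and they do not address training or fixed precision.

In Mamba and Hydra, $\Delta$ depends on the activations, so changing the activations can also change $\Lambda$. Our lower bounds still apply with the resulting value of (2), but we count such a change as conditioning the operator.

A backbone with $\Lambda_\pm>\log(|\mathcal V|+1)$ exceeds the masked diffusion threshold at every timestep. Any advantage of operator conditioning on such a backbone must come from restrictions on the adapters, the precision or the optimization. We therefore do not claim to explain the size of the ablation gaps in [1]. Exact error formulas under gain constraints, and for general nonlinear targets, remain open.

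## B Proofs

Measurability is understood up to null sets. We use standard information identities and the lower semicontinuity of mutual information under convergence in law. We write $\operatorname{mmse}(Y\mid\mathcal G)=\mathbb E|Y-\mathbb E[Y\mid\mathcal G]|^2$.

### B.1 Proof of the Information Bound (Theorem 2.1)

Let $\mathcal G^\ell_s$ be the $\sigma$-field generated by the whole process $\omega$, by $u_{>s}$, and by $x^j_s$ for the forward layers $j\le\ell$. Put $\mathcal G_s=\mathcal G^L_s$.

**Lemma B.1 (Measurability across a cut).** *For $r>s$, the pair $(\bar A^\ell_r,v^\ell_r)$ is $\mathcal G^{\ell-1}_s$-measurable, and the incoming state of layer $\ell$ at $r$ is $\mathcal G^\ell_s$-measurable. Consequently, $\hat y_r$ is $\mathcal G_s$-measurable and*

$$\mathcal G^\ell_s\vee\sigma(u_s)\subset\mathcal G^\ell_{s-1}.\tag{9}$$

*Proof.* Induct on $\ell$. The claim for the coefficients follows from the claim for the lower incoming states. For a forward layer, iterate (1) from $x^\ell_s$. For a backward layer, the state at a position is a limit of functions of the coefficients at that position and to its right. Finally, for forward $j\le\ell$, the state $x^j_s=\bar A^j_sx^j_{s-1}+v^j_s$ is $\mathcal G^\ell_{s-1}$-measurable. This gives (9). ∎

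*Proof of (i).* Assume $\Lambda_+<\infty$. By the chain rule, the left side of (3) is the sum of $I(u_0;x^\ell_0\mid\mathcal G^{\ell-1}_0)$ over the forward layers. Fix one such layer, drop its index, and write $\mathcal F_s=\mathcal G_s^{\ell-1}$.

Let $Z,Z'$ be standard Gaussian vectors, independent of each other and of everything else, and let $\delta>0$. Each conditional entropy below lies between $h(\delta Z)$ and $h(x_0+\delta Z)$. The latter is finite by the logarithmic moment assumption. By (9),

$$I(u_0;x_0+\delta Z\mid\mathcal F_0)\le h(x_0+\delta Z\mid\mathcal F_0)-h(x_0+\delta Z\mid\mathcal F_{-1}).\tag{10}$$

Given $\mathcal F_{-1}$, the coefficients $\bar A_0,v_0$ are known, and $x_0+\delta Z$ has the same law as

$$\bar A_0(x_{-1}+\delta Z)+v_0+\delta(I-\bar A_0\bar A_0^\top)^{1/2}Z'.$$

Adding independent noise cannot lower entropy, so

$$h(x_0+\delta Z\mid\mathcal F_{-1})\ge h(x_{-1}+\delta Z\mid\mathcal F_{-1})+\mathbb E\log|\det\bar A_0|.$$

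By stationarity, the first term on the right equals $h(x_0+\delta Z\mid\mathcal F_0)$. Thus (10) is at most $-\mathbb E\log|\det\bar A_0|$. Let $\delta\to0$, using lower semicontinuity under each conditional law and then Fatou's lemma. Summing over layers proves (3). ∎

*Proof of (ii).* Lemma B.1 still holds. For a forward layer of dimension $n_\ell$, put $h_s=h(x_s\mid\mathcal F_s)$. Then $h_0=\frac{n_\ell}2\log(2\pi e\delta^2)$ and $h_s\le\frac{n_\ell}2\log(2\pi eR^2)$. Also,

$$h_s\ge h(x_s\mid\mathcal F_s,u_s)\ge h(x_s\mid\mathcal F_{s-1})=h_{s-1}+\mathbb E\log|\det\bar A_s|.$$

Hence all these entropies are finite, and $I(u_s;x_s\mid\mathcal F_s)\le h_s-h_{s-1}-\mathbb E\log|\det\bar A_s|$. Sum over positions and layers. ∎

### B.2 Proof of the Lower Bound (Theorem 4.1(i))

**Lemma B.2 (Estimation errors define a Schur function).** *Let the $\zeta_s$ be independent $\mathcal N(0,I_p)$ vectors, jointly stationary with $(u,\omega)$. Suppose that $\zeta_s$ is $\mathcal G_{s-1}$-measurable and that $I(\zeta_0;\mathcal G_0)\le\Lambda$. Then, for every square-summable block row $H$,*

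$$V(H):=\operatorname{mmse}\Big(\sum_{k\ge0}H_k\zeta_{-k}\ \Big|\ \mathcal G_0\Big)\ge\mathcal E_H(\Lambda).$$

*Proof.* The case $\Lambda=\infty$ is trivial. Otherwise, let $e_k=\zeta_{-k}-\mathbb E[\zeta_{-k}\mid\mathcal G_0]$ and $\Sigma=\mathbb E[e_0e_0^\top]$. The Gaussian maximum-entropy bound gives

$$\tfrac p2\log(2\pi e)-\Lambda\le h(\zeta_0\mid\mathcal G_0)\le\tfrac12\log\det(2\pi e\,\Sigma),$$

so $\det\Sigma\ge e^{-2\Lambda}$. Define

$$\xi=\Sigma^{-1/2}e_0,\qquad b_k=\mathbb E[e_k\xi^\top].$$

Then $\xi$ has identity covariance, and $b_0=\Sigma^{1/2}$ has determinant at least $e^{-\Lambda}$.

The estimation error for $H$ is $e(H)=\sum_kH_ke_k$, which converges in $L^2$. Its linear projection onto $\xi$ is $m\xi$, where $m=\sum_kH_kb_k$. Therefore

$$V(H)=\|m\|_F^2+\mathbb E|e(H)-m\xi|^2.$$

The variables $\zeta_0$ and $\xi$, and all $\mathcal G_0$-measurable variables, are $\mathcal G_{-1}$-measurable. So $e(H)-m\xi$ equals $\sum_{k\ge1}H_k\zeta_{-k}$ minus a $\mathcal G_{-1}$-measurable vector. Stationarity now gives

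$$V([H_0\ H_1\ \cdots])\ge\Big\|\sum_kH_kb_k\Big\|_F^2+V([H_1\ H_2\ \cdots]).$$

Iterating yields $\|HT_b\|_F^2\le V(H)\le\|H\|_F^2$. The sequence $b$ does not depend on $H$, so the outer inequality shows that $\|T_b\|\le1$. Thus $b$ is feasible in (5). ∎

*Proof of Theorem 4.1(i).* Let $\mathcal T^\ell$ be generated by $\omega$, $u_0$ and the incoming states at position $0$ of layers $1,\dots,\ell$. We claim that $u_{<0}$ and $u_{>0}$ are independent given $\mathcal T^\ell$.

This is clear for $\ell=0$. If layer $\ell$ is backward, then $x^\ell_1$ is a function of its coefficients at positive positions. By Lemma B.1, it is measurable with respect to $\mathcal G_0^{\ell-1}\subset\mathcal T^{\ell-1}\vee\sigma(u_{>0})$. Revealing a function of the current conditioning and of one of two conditionally independent variables preserves their conditional independence. Forward layers are symmetric, and the claim follows.

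Write $y_0=Du_0+Y^++Y^-$ for the three terms of (4). The output $\hat y_0$ is $\mathcal T^L$-measurable, so

$$\mathcal L\ge\operatorname{mmse}(Y^++Y^-\mid\mathcal T^L)=\operatorname{mmse}(Y^+\mid\mathcal T^L)+\operatorname{mmse}(Y^-\mid\mathcal T^L).$$

Lemma B.1 gives $\mathcal T^L\subset\mathcal G_{-1}$. Since $u_0$ is independent of $(u_{>0},\omega)$, Theorem 2.1 gives $I(u_0;\mathcal G_0)\le\Lambda_+$. Lemma B.2 with $\zeta=u$, shifted by one position, bounds the first term below by $\mathcal E_{H^+}(\Lambda_+)$. Time reversal handles the second. ∎

### B.3 Proof of Attainability (Theorem 4.1(ii))

**Lemma B.3 (A Schur function defines a recurrence).** *Let the $u_j$ be independent $\mathcal N(0,I_p)$ vectors. Given a square-summable $H$, a sequence $b\in\mathcal S$ and $\varepsilon>0$, there are an integer $K$ and matrices $F,G,C$ with $\|F\|\le1$ and $|\det F|=|\det b_0|$ such that*

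$$z_0=0,\qquad z_j=Fz_{j-1}+Gu_j\tag{11}$$

*satisfies $\mathbb E|Cz_j-\sum_{k\ge0}H_ku_{j-k}|^2\le\|HT_b\|_F^2+\varepsilon$ for all $j\ge K$.*

*Proof.* Let $T$ be the leading $K\times K$ block section of $T_b$, and let $\mathbf b$ be its first block column. Let $S$ be the block down-shift and $E$ the first block column of the identity. Then $P=I-TT^\top\succeq0$. Since $T=[\mathbf b,S\mathbf b,\dots,S^{K-1}\mathbf b]$ and $S^K=0$,

$$P+\mathbf b\mathbf b^\top=SPS^\top+EE^\top.$$

Two matrices of equal size with the same row Gram matrix differ by an orthogonal right factor. Hence

$$[SP^{1/2},\,E]=[P^{1/2},\,\mathbf b]\,U,\qquad U=\begin{pmatrix}F&G\\F'&G'\end{pmatrix}\ \text{orthogonal}.\tag{12}$$

Multiplying by $U^\top$ and reading the top block of $\mathbf b$ gives $b_0=G'^\top$. Also $F^\top F=I-F'^\top F'$ and $G'G'^\top=I-F'F'^\top$. These two matrices have equal determinants, so $|\det F|=|\det b_0|$.

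Put $\xi_j=F'z_{j-1}+G'u_j$. The vector $(z_j,\xi_1,\dots,\xi_j)$ is an orthogonal image of $(0,u_1,\dots,u_j)$, so its covariance is at most $I$. By (12),

$$P^{1/2}z_j=SP^{1/2}z_{j-1}+Eu_j-\mathbf b\xi_j.$$

For $j\ge K$, iterating $K$ times gives the identity of stacked vectors

$$P^{1/2}z_j=(u_j,\dots,u_{j-K+1})-T(\xi_j,\dots,\xi_{j-K+1}).$$

Take $C=[H_0\cdots H_{K-1}]P^{1/2}$ and put $\tau_K^2=\sum_{k\ge K}\|H_k\|_F^2$. The $L^2$ error is at most

$$\|[H_0\cdots H_{K-1}]T\|_F+\tau_K\le\|HT_b\|_F+2\tau_K.$$

Choose $K$ large. ∎

Every invertible real matrix is similar over $\mathbb R$ to a block-diagonal matrix in which each block has eigenvalues of a single modulus. We call these *modal coordinates*. A coordinate has *rate* $\lambda$ if its block has modulus $e^{-\lambda}$. The rates sum to $-\log|\det|$.

**Lemma B.4 (Modular adapter).** *Fix a frozen backbone with $\Lambda_+>0$, and let $\Lambda'<\Lambda_+$. For all large $N$ there is an integer $M\ge e^{\Lambda'N}$ with the following property. Number the positions of each block $1,\dots,N$, and let $g_1,\dots,g_N$ be Borel maps from inputs to $\mathbb Z/M$. There are bounded writes, depending only on the clock and the current input, such that $j$ and the forward state at position $j$ determine $\sum_{r\le j}g_r(u_r)$.*

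*Proof.* Let $\bar A$ be the direct sum of the forward matrices, in modal coordinates with rates $\lambda_i>0$. Fix $\theta>0$ with $3\theta<\min_i\lambda_i$ and $\sum_i(\lambda_i-3\theta)\ge\Lambda'$. For large $N$, choose a power $M_i$ of the $i$-th prime with

$$e^{(\lambda_i-3\theta)N}\le M_i\le e^{(\lambda_i-2\theta)N},$$

and let $M=\prod_iM_i$.

Let $k_j$ be the integer vector whose $i$-th entry is the residue of $g_j(u_j)$ in $[0,M_i)$. At position $j$, write $v_j=\bar A^jk_j$. If $x_0$ is the state left by the previous block, then

$$\bar A^{-j}x_j=x_0+\sum_{r\le j}k_r.\tag{13}$$

By Gelfand's formula, the $N$-th power of a block of rate $\lambda$ has $\ell^\infty$ operator norm at most $e^{-(\lambda-\theta)N}$ for large $N$. If $\|x_0\|_\infty\le1/3$, the corresponding part of $x_N$ therefore has norm at most

$$e^{-(\lambda-\theta)N}\big(\tfrac13+Ne^{(\lambda-2\theta)N}\big)\le\tfrac13$$

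for large $N$. This bound holds at every block boundary for solutions started from zero at a boundary. It therefore holds for their stationary limit. Rounding (13) recovers $\sum_{r\le j}k_r$, and the Chinese remainder theorem gives the required sum. ∎

**Lemma B.5 (Simulation).** *Let $u$ be a centered stationary Gaussian process. Let $F$ be invertible with bounded powers, and let a frozen backbone have $\Lambda_+>-\log|\det F|$. Restart (11) in each block. There are external adapters whose forward states determine estimates $\hat z_j$ with $\max_{j\le N}\|\hat z_j-z_j\|_{L^2}\to0$ as $N\to\infty$.*

*Proof.* Use modal coordinates for $F$, with rates $\mu_1,\dots,\mu_d\ge0$. Choose $\theta>0$ so that $\Lambda'=\sum_i(\mu_i+2\theta)<\Lambda_+$. Put $\bar u_j=u_j\mathbf 1\{|u_j|\le N\}$, and let $m_j\in\mathbb Z^d$ be $N^2F^{-j}G\bar u_j$ rounded coordinatewise.

For large $N$, every partial sum $\sum_{r\le j}m_r$ lies in the box $\prod_i[-R_i,R_i]$, where $R_i=\lceil e^{(\mu_i+\theta)N}\rceil$. This box has at most $e^{\Lambda'N}\le M$ integer points. The additive map

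$$(k_1,\dots,k_d)\longmapsto\sum_ik_i\prod_{i'<i}(2R_{i'}+1)\pmod M$$

is therefore injective on it. By Lemma B.4, the state determines the partial sums.

Set $\hat z_j=N^{-2}F^j\sum_{r\le j}m_r$. Since $z_j=F^j\sum_{r\le j}F^{-r}Gu_r$ and $F$ has bounded powers, the $L^2$ error is $O(N^{-1}+N\|u_0-\bar u_0\|_{L^2})$. This tends to zero by the Gaussian tail bound. ∎

*Proof of Theorem 4.1(ii).* For $0<\Lambda<\infty$, the constraint in (5) can be made strict without changing the infimum. Indeed, take $0\prec b_0\preceq I$ and replace $b(z)$ by $(1-\theta)b(z)+\theta I$ for small $\theta>0$. This increases $\det b_0$ unless $b_0=I$, in which case the constraint is already strict. In particular, $\mathcal E_H$ is left continuous.

If $\Lambda_+>0$, choose a strictly feasible $b$ within $\varepsilon$ of $\mathcal E_{H^+}(\Lambda_+)$, and apply Lemmas B.3 and B.5. At position $j+1$ of a block, estimate the past term of (4) by $C\hat z_j$ if $j\ge K$, and by zero otherwise. If $\Lambda_+=0$, use zero throughout. This attains $\mathcal E_{H^+}(0)=\|H^+\|_F^2$, because $|\det b_0|=1$ forces $b$ to be a constant orthogonal matrix. Treat the future term symmetrically and add $Du_s$.

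With $z_j$ in place of $\hat z_j$, the two directional errors are centered and independent given the clock. Their mean squares therefore add. The excluded positions have probability $O(K/N)$. Hence

$$\limsup_{N\to\infty}\mathcal L\le\mathcal E_{H^+}(\Lambda_+)+\mathcal E_{H^-}(\Lambda_-)+4\varepsilon.$$

Together with part (i), this proves (6). ∎

### B.4 Proof for Linear Adapters (Proposition 4.2)

We use Tijdeman's theorem [20]. For any finite probability vector $(w_a)$, there is a sequence of indices in which the number $k_a(m)$ of occurrences of $a$ among the first $m$ terms satisfies $|k_a(m)-w_am|<1$ for all $a$ and $m$. For rational weights, these discrepancies vanish when $m$ is a common denominator. The sequence can then be taken periodic.

As in B.3, choose $F,G,C$ that are nearly optimal and have $-\log|\det F|<\Lambda$. It suffices to prove the conclusion of Lemma B.5 with linear maps, uniformly over the stated backbones.

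Use modal coordinates for $F$, and choose $\eta>0$ with $\sum_i(\mu_i+4\eta)\le\Lambda$. Greedily select disjoint groups of modes, one for each target coordinate $i$, with total rate in $[\mu_i+3\eta,\mu_i+4\eta]$.

Fix $i$ and put $\rho=(\mu_i+2\eta)N$. Choose positive rational weights on its group that sum to one and satisfy $w_a\rho\le\lambda_aN$. Assign the modes of the group to successive blocks by a periodic Tijdeman sequence. If block $m$ is assigned to mode $a$, define

$$\gamma_m=\exp\big(\rho\,(k_a(m)-w_am)\big)\in[e^{-\rho},e^\rho].$$

At position $j$ of that block, write $\gamma_me^{-\lambda_aj}(F^{-j}Gu_j)_i$ into mode $a$, and zero into the rest of the group. Read mode $a$ with gain $\gamma_m^{-1}e^{\lambda_aj}$. The reading is $\sum_{r\le j}(F^{-r}Gu_r)_i$ plus a remainder from earlier blocks.

Suppose the $k$-th previous use of mode $a$ was in block $m'$. The complete sum from that block enters the remainder with coefficient

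$$\frac{\gamma_{m'}}{\gamma_m}e^{-\lambda_aN(m-m')}=e^{-k\rho}\,e^{(w_a\rho-\lambda_aN)(m-m')}\le e^{-k\rho}.$$

For large $N$, each complete sum has $L^2$ norm at most $e^{(\mu_i+\eta)N}$. The remainder thus has norm at most $2e^{-\eta N}$. Multiplying the vector of readings by $F^j$ gives the required $\hat z_j$. The block length and the bounds on all gains depend only on the target, $\Lambda$ and $\varepsilon$. ∎

### B.5 Proof of the Imitation Criterion (Corollary 4.3)

Choose coordinates in which the controllability Gramian is $I$. Then $FF^\top+GG^\top=I$, and $\mathcal K=[G\ FG\ F^2G\ \cdots]$ satisfies $\mathcal K\mathcal K^\top=I$. The observability Gramian has smallest eigenvalue $\nu^2$. For $b\in\mathcal S$, let $\mathbf b$ be the first block column of $T_b$ and put $Q=\mathcal K\mathbf b$. Then

$$\|HT_b\|_F^2=\sum_j\|CF^jQ\|_F^2\ge\nu^2\|Q\|_F^2.\tag{14}$$

The matrix $J=b_0-G^\top Q$ is the top block of $(I-\mathcal K^\top\mathcal K)\mathbf b$. Since $I-\mathcal K^\top\mathcal K$ is an orthogonal projection and $\|\mathbf b\|\le1$, we have $JJ^\top\preceq I-G^\top G$. Therefore

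$$|\det J|^2\le\det(I-G^\top G)=\det(I-GG^\top)=|\det F|^2.$$

The columns of $J$ and $b_0$ have norm at most one. Replacing them one at a time and using Hadamard's inequality gives $|\det b_0-\det J|\le\sqrt p\,\|Q\|_F$. With (14), this proves (7).

Conversely, complete $[F\ G]$ to an orthogonal matrix $U$ with lower blocks $[F'\ G']$. The function

$$b(z)=G'^\top+zG^\top(I-zF^\top)^{-1}F'^\top$$

is the transfer function of the energy-preserving system $U^\top$, so $b\in\mathcal S$. As in Lemma B.3, $|\det b_0|=|\det F|$. Moreover, $Q=GG'^\top+FF'^\top=0$. Thus $\mathcal E_H(\Lambda)=0$ whenever $|\det F|\ge e^{-\Lambda}$. ∎

*Closed forms.* For copying, $\|HT_b\|_F^2\ge\|b_0\|_F^2\ge p|\det b_0|^{2/p}$, with equality for the constant $b=e^{-\Lambda/p}I$. For one pole, $\|HT_b\|_F^2=b(a)^2$. The Schwarz–Pick lemma gives $|b(a)|\ge(|b_0|-a)_+/(1-a|b_0|)$. The stated value is attained by $b(z)=(r-z)/(1-rz)$ with $r=\max(a,e^{-\Lambda})$.

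### B.6 Proof for Masked Diffusion (Theorem 4.4)

*Proof of (i).* The masked process is ergodic. Choose $\kappa(t)<\kappa'<\Lambda'<\min(\Lambda_+,\Lambda_-)$. By the Shannon–McMillan theorem, there is a set $\mathcal A_N$ of at most $e^{\kappa'N}$ words of length $N$ whose probability tends to one.

In Lemma B.4, choose all values $g_j(a)$ independently and uniformly from $\mathbb Z/M$. Two distinct words of length $j$ have the same sum with probability $1/M$. Decode each partial sum among the length-$j$ prefixes of words in $\mathcal A_N$. The failure probability is at most $\mathbb P(\mathcal A_N^c)+|\mathcal A_N|/M$, which tends to zero. Fix maps $g_j$ that meet this bound on average over $j$. Do the same for suffixes with the backward layers.

For fixed $K$, the incoming states and $u_0$ then recover $u_{-K},\dots,u_K$ with probability tending to one. Output the conditional law of $X_0$ given the decoded window, or the uniform law if decoding gives no valid window. Mix this output with weight $\theta$ of the uniform law. Failures cost at most $\log(|\mathcal V|/\theta)$. The limiting cross-entropy is therefore at most $-\log(1-\theta)$ plus the conditional entropy of $X_0$ given the window. Let $\theta\to0$ and $K\to\infty$. By martingale convergence, this tends to the Bayes loss. ∎

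*Proof of (ii).* Let $Y$ be the hidden chain, and let $\pi_s$ be the law of $Y_s$ given $u_{\le s}$. We need three facts.

First, $\pi_s$ determines $u_s$. The law of $Y_s$ given $u_{<s}$ has all entries in $[\gamma,1-\gamma]$, and it equals $\pi_s$ if $u_s$ is masked. If $u_s=a$ is visible, Bayes' rule gives $1-\pi_s(a)\le\epsilon/\gamma<\gamma\le1/2$.

Second, for a given $u_s$, the update $\pi_{s-1}\mapsto\pi_s$ is injective. It multiplies by an invertible transition matrix and by positive likelihoods, and then normalizes.

Third, at a masked position $s$, the pair $(y_s,u_{>s})$ determines $\pi_s$. Indeed, $y_s$ is an injective affine image of the law of $Y_s$ given $u$. That law is proportional to

$$\pi_s(a)\,\frac{\mathbb P(Y_s=a\mid u_{>s})}{\mathbb P(Y_s=a)},$$

and the ratio is positive and known.

Let $\tau\ge1$ be the first masked position after $0$. The three facts show that $(y_\tau,u_{>0})$ determines $u_0$. Thus $I(u_0;y_\tau\mid u_{>0})=\kappa(t)$.

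Now take a sequence of networks with excess loss tending to zero. Pinsker's inequality and stationarity give $\hat y_\tau\to y_\tau$ in probability. Apply lower semicontinuity to $I(u_0;\hat y_\tau,u_{>0})$ and subtract the finite constant $I(u_0;u_{>0})$. This gives

$$\liminf I(u_0;\hat y_\tau\mid u_{>0})\ge\kappa(t).$$

Each $\hat y_\tau$ is $\mathcal G_0$-measurable, and $\omega$ is independent of $u$. By Theorem 2.1, each term on the left is at most the $\Lambda_+$ of its network. Hence $\liminf\Lambda_+\ge\kappa(t)$. The assumptions on the source are invariant under time reversal, so also $\liminf\Lambda_-\ge\kappa(t)$. ∎

### B.7 Proof for Gaussian Diffusion (Theorem 4.5)

Let $z$ denote the delay operator. Fejér–Riesz factorization gives

$$q+\sigma^2a(z)a(z^{-1})=r\,\chi(z)\chi(z^{-1}),$$

where $r>0$ and $\chi(z)=1+\chi_1z+\dots+\chi_nz^n$ is real and has no zeros in the closed unit disc. Since $q>0$, the polynomials $a$ and $\chi$ are coprime. Comparing leading coefficients gives $r\chi_n=\sigma^2a_n$.

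The spectral density of $u$ is $S_u=r|\chi|^2/|a|^2$. The rate $\mathcal I(\sigma)$ is the average of $\frac12\log(S_u/\sigma^2)$ over the unit circle, which equals $\frac12\log(r/\sigma^2)$ by Jensen's formula. The right side of (8) is therefore $-\log|\chi_n|$. The Bayes denoiser is $y=u-\sigma^2S_u^{-1}u$.

*Necessity.* The process $\zeta=r^{-1/2}(a/\chi)(z^{-1})u$ is standard Gaussian white noise. For every $s$, the sequences $\zeta_{\ge s}$ and $u_{\ge s}$ determine each other. Hence $\zeta_s$ is $\mathcal G_{s-1}$-measurable, and

$$I(\zeta_0;\mathcal G_0)=I(u_0;x_0^+\mid u_{>0},\omega)\le\Lambda_+.$$

We have $y=u-\sigma^2r^{-1/2}(a/\chi)(z)\zeta$. Up to a $\mathcal G_{-1}$-measurable term, $y_0$ is thus $\sum_kH_k\zeta_{-1-k}$, where

$$\sum_kH_kz^k=-\sigma^2r^{-1/2}\,\frac{(a(z)-\chi(z))/z}{\chi(z)}.$$

The numerator has degree less than $n$ and is coprime to $\chi$. A minimal realization therefore has dimension $n$ and $\det(I-zF)=\chi(z)$, so $|\det F|=|\chi_n|$. Since $\hat y_0$ is $\mathcal G_{-1}$-measurable, Lemma B.2 and (7) give a positive error floor whenever $\Lambda_+<-\log|\chi_n|$. A scalar stationary Gaussian process is reversible, so the same holds for $\Lambda_-$.

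*Sufficiency.* The rational function $S_u^{-1}$ is finite at $0$ and $\infty$ and is invariant under $z\mapsto z^{-1}$. By partial fractions, it is a constant plus $f(z)/\chi(z)+f(z^{-1})/\chi(z^{-1})$, with $\deg f<n$. Each side of the denoiser is therefore a stable $n$-state filter with $|\det F|=|\chi_n|$.

Replace $F$ by $(1+\theta)F$ for small $\theta>0$. This keeps the filter stable and, under (8), makes its dissipation strictly smaller than $\Lambda_\pm$. Since $S_u$ is bounded, the resulting $L^2$ error vanishes as $\theta\to0$. Restarting a stable filter every $N$ positions causes mean squared error $O(1/N)$, averaged over the block. Lemma B.5, applied in both directions, completes the proof. ∎

### B.8 Short Convolutions

Suppose that every map may read the inputs and the permitted incoming states at all positions within distance $w$. Redefine $\mathcal G^\ell_s$ using $x^j_{s+jw}$ in place of $x^j_s$.

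The coefficients of layer $\ell$ at positions beyond $s+\ell w$ read only positions beyond $s+(\ell-1)w$. The induction of Lemma B.1 therefore applies to layer $\ell$ at positions $r>s+\ell w$, and (9) still holds. The proof of Theorem 2.1(i), applied to the shifted states, then gives $I(u_0;\mathcal G_0\mid u_{>0},\omega)\le\Lambda_+$.

Put $W=(L+1)w$. The output $\hat y_0$ is $\mathcal G_{-W-1}$-measurable, so Lemma B.2 gives

$$\mathcal L\ge\mathcal E_{[H^+_W\ H^+_{W+1}\ \cdots]}(\Lambda_+),$$

and symmetrically for the backward direction. If $(F,G,C)$ is minimal and $F$ is invertible, then $(F,G,CF^W)$ is minimal too. The determinant condition of Corollary 4.3 for invertible $F$, and condition (8), therefore remain necessary. Theorem 4.4(ii) also remains valid, with $\tau$ taken to be the first masked position after $W$.
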